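\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\val}{\operatorname{val}}
\newcommand{\eps}{\varepsilon}
\newcommand{\case}[1]{\par\smallskip\noindent\texttt{Case #1}\ }

\title{Tron on Planar Graphs and Grid Graphs:\\ Extreme Outcomes and Their Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider Tron on undirected graphs with $n$ vertices, where the players choose their own start vertices. Miltzow proved that deciding the winner is PSPACE-complete. We show that this remains true for planar bipartite graphs of maximum degree three, even under the promise that the winner can take $n/10$ vertices and hold the loser to $n^{\eps}$, for any fixed $0<\eps<1/2$. It is also true for induced subgraphs of the square grid, with $n^{1/2+\eps}$ in place of $n^{\eps}$. Both gaps are optimal up to a factor $O(n^{\eps})$. We also disprove Miltzow's conjecture that the ratio of the scores on planar graphs is $O(\sqrt n)$.
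\end{abstract}

\section{Introduction}

Tron is named after the light cycle race in the film of 1982, in which every driver leaves an impassable trail. On an undirected graph it is played as follows. Alice occupies a vertex, and then Bob occupies another one. From then on they alternate, Alice first, each extending their own path by a neighbor of its last vertex that nobody has used. A player who is stuck is skipped. Once both are stuck, the longer path wins. The \emph{outcome} is the number of Bob's vertices divided by the number of Alice's.

Bodlaender \cite{Bod} proved PSPACE-completeness for directed graphs, and Bodlaender and Kloks \cite{BK} solved the game on trees. Miltzow \cite{Mil} proved PSPACE-completeness for undirected graphs, with and without prescribed start vertices. The version with prescribed start vertices is essentially the partizan geography of Fraenkel and Simonson \cite{FS}, which Fox and Geissler \cite{FG} showed to be PSPACE-complete on undirected bipartite graphs. Okada \cite{Oka} recently obtained bipartite graphs of maximum degree three for the variant in which edges are used up, again with prescribed start vertices. For the video game on a grid, Viglietta \cite{Vig} proved NP-hardness. These hardness results concern the identity of the winner, and none of them gives PSPACE-hardness on undirected planar graphs.

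Miltzow also asked how large a win can be. He found graphs on which one player takes all but a constant number of vertices. On planar graphs he reached a score ratio of order $\sqrt n$ for either player, and conjectured that this is best possible \cite[Section 3.1]{Mil}. Hoske, Rollin, Ueckerdt and Walzer \cite{HRUW} settled an additive version of the question for weighted trees.

Our results concern both questions. A \emph{grid graph} is a finite induced subgraph of the square grid; it may have holes. In Theorem~\ref{thm:extremal} we show that the largest score ratio, for either player, is $\Theta(n)$ on planar graphs, $\Theta(n/\log n)$ on planar graphs of maximum degree three, and $\Theta(\sqrt n)$ on grid graphs. So the conjecture fails, although its bound is the right one for grid graphs. Bob can even take all but a constant number of the vertices of a planar graph. For Alice we prove only a constant fraction.

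Our main result is Theorem~\ref{thm:main}. Without prescribed start vertices, it is PSPACE-hard to tell an almost extreme win for Alice from an almost extreme win for Bob, both on planar bipartite graphs of maximum degree three and on grid graphs. Consequently the outcome is PSPACE-hard to approximate within a factor $n^{1-\eps}$ on the first class and $n^{1/2-\eps}$ on the second. Always answering $1$ achieves the factors $O(n/\log n)$ and $O(\sqrt n)$.

From the ``visage'' graphs of \cite{Mil} we borrow the idea of a large region with two entrances, in which the player who enters second cuts off the player who entered first. We add two things. First, the second player can turn around while doing so and keep the larger part of the region. Second, we use the arrival times at the entrances to transmit information. In the reduction the players walk through separate parts of the graph, and timing alone forces each to repeat the other's choices. No attempt is made to optimize constants.

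\section{Basic Observations}

We fix the notation and determine how large an outcome could possibly be.

\begin{definition}
Let $\alpha$ and $\beta$ be the numbers of vertices taken by Alice and Bob. We write $\val(G)$ for the outcome $\beta/\alpha$ on $G$ when Alice minimizes it and Bob maximizes it. Start vertices are taken at \emph{time} $0$, and the $k$-th move of either player happens at time $k$. A set of vertices is \emph{free} if none of them has been used.
\end{definition}

Many of our strategies work for either player. We then call the player who follows the strategy $W$, and the opponent $L$.

\begin{lemma}[Diameter]\label{lem:diam}
Let $R$ be the maximum of $k/(D+1)$ over the components of $G$, where $k$ is the number of vertices and $D$ the diameter of the component. Then $1/(3R)\le\val(G)\le 3R$. In particular, $\val(G)$ and $1/\val(G)$ are $O(n/\log n)$ for maximum degree three and $O(\sqrt n)$ for grid graphs.
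\end{lemma}

\begin{proof}
In a largest component, Alice chooses a shortest path between two vertices $p,q$ at distance $D$, and starts at a middle vertex $v$ of it. If Bob starts at $w$, then $d(v,p)+d(v,q)\le d(w,p)+d(w,q)$, so we may assume $d(v,p)\le d(w,p)$. No vertex of the path from $v$ to $p$ is closer to $w$ than to $v$. Alice moves first, so she gets all of them. Thus $\alpha\ge (D+1)/2$ and $\beta\le k$.

Conversely, let Alice start at any vertex $v$, in a component with parameters $k$ and $D$. If $k=1$, then $\alpha\le\beta$. Otherwise Bob starts next to $v$ on a shortest path to a vertex farthest from $v$, and follows this path. Alice cannot get ahead of him. Thus $\beta\ge\lceil D/2\rceil\ge(D+1)/3$ and $\alpha\le k$.

Finally, $k\le 3^{D+1}$ for maximum degree three, and $k\le(D+1)^2$ in the grid.
\end{proof}

\section{Extremal Question}

We begin with a small construction that already refutes the conjecture. Then we build the graphs that match Lemma~\ref{lem:diam}. They will also carry the reduction in Section~\ref{sec:compl}.

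\subsection{Planar Graphs}

\begin{example}[ring]\label{ex:ring}
Draw three concentric cycles of length $10k$, where $k\ge10$, and call them \emph{lanes}. At every tenth position join them by a \emph{rung}, a path $a_ib_ic_i$ with $a_i$ on the inner lane and $c_i$ on the outer lane. Indices are taken modulo $k$. The part of a lane between consecutive rungs is a \emph{stretch}. Put a vertex $x$ inside, adjacent to every $a_i$, and a vertex $y$ outside, adjacent to every $c_i$. Give each of $x,y$ a \emph{waiting room}: a path of $20$ new vertices, all adjacent to it. This graph is planar, and Bob can take all its vertices except for a number bounded independently of $k$.
\end{example}

\begin{proof}
Suppose that Alice is confined and Bob arrives at the first of $q$ consecutive rungs, numbered $1,\dots,q$, which are free together with the stretches between them. He can \emph{sweep} them. He goes to $a_1$, follows the inner lane to $a_q$, returns along the middle lane from $b_q$ to $b_2$, and follows the outer lane from $c_2$ to $c_q$. If $q\le2$, he just uses the outer lane. Either way he misses $O(1)$ vertices and ends on the outer lane.

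If Alice starts in a waiting room, Bob starts at the corresponding vertex $x$ or $y$ and sweeps the ring. Otherwise, by symmetry, she starts at $x$ or on the inner or middle lane. Bob starts at an end of the waiting room of $y$. He walks along it until Alice enters the waiting room of $x$, steps on some $c_j$, or steps from a rung into a stretch. This takes at most $14$ moves. Then he moves to $y$.

If Alice is in the waiting room, she has touched at most one rung and one adjacent stretch, and Bob sweeps the rest. Otherwise, after her next turn she is at most two steps into a stretch, say from rung $j$ towards rung $j+1$. Bob moves to $c_{j+1}$ and has time to take as much of this rung as he likes.

If Alice has entered $x$ from a rung, let $i$ be that rung. Her trail before $x$ then consists of $a_i$, possibly $b_i$, and possibly part of a stretch ending at rung $i$. It avoids the outer lane, and it meets the middle lane only if it contains $b_i$. After $x$ she has used rung $j$ from $a_j$ to her present lane.

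\case{1} There is no such rung, or $i\notin\{j+1,j+2\}$. Bob takes all of rung $j+1$, which confines Alice, and follows the inner lane to rung $j+2$. He sweeps around the ring towards rung $j-1$. If $i$ exists, he sweeps the parts before and after rung $i$ separately and passes it on the outer lane.

\case{2} We have $i\in\{j+1,j+2\}$, Alice is on the middle lane, and $b_i$ is free. Bob takes $b_{j+1}$ and follows the middle lane to rung $j+3$.

\case{3} We have $i=j+2$, and Alice is on the inner lane. Bob takes $b_{j+1}$ and runs backwards along the middle lane to rung $j-1$. Alice is confined between $a_j$ and $a_{j+2}$.

\case{4} None of the above. Then Alice is on the outer lane, or on the inner lane with $i=j+1$, or on the middle lane with $a_j,b_j,a_i,b_i$ all used. Taking $c_{j+1}$ has already confined her. Bob follows the outer lane to rung $j+3$.

\smallskip
In the last three cases he finishes by sweeping all rungs other than $j,j+1,j+2$.
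\end{proof}

\subsection{The Field}

The next graph is the region that the winner will collect. It has two parameters, a unit of length $u\ge100$ and a number of stations $K\ge10$. See Figure~\ref{fig:board}.

\begin{definition}[field]
A \emph{station} consists of an \emph{$X$-cycle}, a \emph{$Y$-cycle} and two paths called \emph{bridges}. Each cycle has five distinct marked vertices, in the cyclic order
\[
\text{gate,\quad left port,\quad left pier,\quad right pier,\quad right port.}
\]
One bridge joins the left piers and the other joins the right piers. Take stations $1,\dots,K$. For $i<K$, join the right port of the $X$-cycle of station $i$ to the left port of the $X$-cycle of station $i+1$ by a path, an \emph{$X$-segment}. Add a plane tree, the \emph{$X$-tree}, whose leaves in cyclic order are a new vertex $x$ and the gates of the $X$-cycles $1,\dots,K$. This tree and the $X$-cycles form the \emph{$X$-crown}. Do the same on the $Y$-side, with a new vertex $y$. We call $x,y$ the \emph{hubs}, and we call bridges and segments \emph{corridors}.

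The graph is a \emph{field} if every bridge has length in $[8u,8.1u]$, every segment has length in $[20u,30u]$, and every path within a crown has length at most $u/10$.
\end{definition}

A field is planar, with both hubs on the outer face. A player inside a corridor who has made a move cannot change direction. The following lemma exploits this. It also holds with the two sides exchanged.

\begin{figure}[t]
\centering
\begin{tikzpicture}[scale=0.95,every node/.style={font=\small}]
\foreach \a in {0,2,4}{
  \draw (\a,1) circle (0.35); \draw (\a,-1) circle (0.35);
  \draw[very thick] (\a-0.2,0.713)--(\a-0.2,-0.713);
  \draw[very thick] (\a+0.2,0.713)--(\a+0.2,-0.713);
  \draw (\a,1.35)--(2,2); \draw (\a,-1.35)--(2,-2);}
\foreach \a in {0,2}{
  \draw[very thick] (\a+0.35,1)--(\a+1.65,1);
  \draw[very thick] (\a+0.35,-1)--(\a+1.65,-1);}
\draw (2,2)--(2,2.4); \fill (2,2.4) circle (2pt) node[right]{$x$};
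\draw (2,-2)--(2,-2.4); \fill (2,-2.4) circle (2pt) node[right]{$y$};
\draw (6.5,1.9)--(6.5,-1.6);
\fill (6.5,1.9) circle (2pt) node[left]{$x$};
\fill (6.5,0.9) circle (2pt) node[left]{$s$};
\fill (6.5,-0.6) circle (2pt) node[left]{$r$};
\fill (6.5,-1.6) circle (2pt) node[left]{$y$};
\draw (6.5,1.9)--(12,1.9) node[right]{return path of $A$};
\draw[very thick] (6.5,0.9)--(12,0.9) node[right]{spine of $A$};
\draw (6.5,-0.6)--(12,-0.6) node[right]{return path of $B$};
\draw[very thick] (6.5,-1.6)--(12,-1.6) node[right]{spine of $B$};
\foreach \a/\k in {7.2/0,8.6/2,10/4}{
  \draw[very thick] (\a,0.9)--(\a,1.9); \node[right] at (\a,1.4){$E_{\k}$};}
\foreach \a/\k in {7.9/1,9.3/3,10.7/5}{
  \draw[very thick] (\a,-1.6)--(\a,-0.6); \node[right] at (\a,-1.1){$E_{\k}$};}
\end{tikzpicture}
\caption{Left: a field, drawn with three stations. Right: the lobby and the beginnings of the tracks. A board consists of both parts, glued at $x$ and $y$. Thick lines are long paths, and thin lines are short ones.}
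\label{fig:board}
\end{figure}

\begin{lemma}[Cutting off]\label{lem:cut}
Suppose that $W$ has just entered the field at $y$, that the $Y$-segments and the rest of the $Y$-crown are free, and that $L$ is moving inside a corridor towards a cycle of station $i$. Assume one of the following.
\begin{enumerate}
\item[(a)] The corridor is a bridge, and $L$ is heading for its $Y$-end, which is at least $u/4$ steps away.
\item[(b)] The corridor is an $X$-segment, whose end is at least $9u$ steps away. The trail of $L$ either misses station $i$ or meets it in a single path ending at the $X$-gate.
\end{enumerate}
Then $W$ can confine $L$ to this corridor and station $i$, and take at least $(K-1)/2$ segments.
\end{lemma}

\begin{proof}
By mirror symmetry, assume that at least $(K-1)/2$ of the $Y$-segments lie to the right of station $i$. Player $W$ goes through the $Y$-tree to this station, visits the five marked vertices of its $Y$-cycle in the listed order, and leaves along the $Y$-segments to the right. Only the route between the two piers remains to be chosen.

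In case (a), $W$ stays on the $Y$-cycle. Both piers are taken within $u/10$ moves, so $L$ is confined.

In case (b), let $P$ be the path between the $Y$-piers formed by the two bridges and an arc of the $X$-cycle. We use the arc through the gate if $L$ has missed the station, and the other arc otherwise. If $P$ is free, $W$ follows it and has completed the arc after at most $8.3u$ moves. With the first arc, $W$ has then taken both $X$-ports. With the second, the $X$-gate and both $X$-piers are used. Either way $L$ is confined.

If $P$ is not free, the trail of $L$ leads from $P$ to the $X$-gate and therefore contains an $X$-pier. This pier and the gate separate the two ports on the $X$-cycle. So $L$ can leave that cycle only by a bridge, and $W$ closes both bridges as in case (a).
\end{proof}

\subsection{Boards}

We now attach to the hubs the part of the graph in which the game is decided. Its lengths are first given in multiples of $u$.

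\begin{definition}[skeleton]
A \emph{skeleton} is a planar graph of maximum degree three, with $x$ and $y$ on the outer face and a \emph{nominal length} $\nu(e)\in\{0,1,2,\dots\}$ for each edge, built as follows.

The \emph{lobby} is a path $Q=x\,s\,r\,y$. Track $A$ has a path starting at $s$, its \emph{spine}, and a \emph{return path} starting at $x$. Track $B$ has a spine starting at $y$ and a return path starting at $r$. The lobby and the return paths have nominal length $0$. The first edge of a return path is its \emph{tail}. The \emph{position} of a spine vertex is its nominal distance, along the spine, from the start of that spine.

There are edges $E_0,\dots,E_J$, called \emph{exits}, where $J\ge6$. The even ones belong to $A$ and the odd ones to $B$. The exits of a track join its spine to its return path like the rungs of a ladder, in increasing order, and both paths end at the last exit. Exit $E_j$ leaves the spine at position $p_j$, where $p_0<p_1<\dots<p_J$ and $p_j=j+1$ for $j\le6$. Its nominal length is $\tau_j-p_j$, where
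\[
\tau_0=4,\qquad \tau_j=6j\quad(j\ge1).
\]
We require $\tau_j-p_j\ge14$ for $j\ge3$. Finally, a track may have further paths, called \emph{detours}, whose ends lie on its spine at positions greater than $7$. Apart from their ends they meet only other detours of the same track.

The \emph{weight} $M$ of the skeleton is its number of edges plus its total nominal length.
\end{definition}

\begin{definition}[board]
A \emph{board} is a field with $K\ge M$, glued at $x$ and $y$ to a subdivision of a skeleton. Each skeleton edge $e$ becomes a path of some length $\ell(e)\ge1$, and the parts keep their names. We require
\[
\sum_e|\ell(e)-u\,\nu(e)|\le u/20,
\]
and that both tails are longer than the lobby. We write $|Q|$ for the length of the lobby.

A player \emph{dominates} if he or she can take at least $(K-1)/2$ segments while the opponent gets at most $(M+100)u$ vertices.
\end{definition}

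The subdivided skeleton has at most $Mu$ vertices. Each crown is covered by $K$ paths, so the field has at most $77Ku$ vertices. Hence a board has
\begin{equation}\label{eq:size}
Ku\le n\le78Ku
\end{equation}
vertices, and a dominating player gets at least $10(K-1)u\ge n/10$ of them. In every strategy below, $L$ is restricted to the subdivided skeleton, at most three corridors, and at most two paths within crowns. So the bound $(M+100)u$ will always hold.

The vertex $s$ splits the subdivided skeleton into the \emph{$x$-wing}, which contains $A$, and the \emph{$y$-wing}, which contains $B$. If $W$ confines $L$ to a wing and can then enter the untouched field, $W$ clearly dominates. Otherwise the arrival times at the hubs matter. It is good to arrive a little later than the opponent, or much earlier.

\begin{lemma}[Race]\label{lem:race}
Suppose that $s$ is used, and that $W$ walks within the $y$-wing on a route that first reaches $y$ at time $T$. Then $W$ dominates in each of the following cases.
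\begin{enumerate}
\item[(a)] $L$ first touches the $X$-crown at a time $T'$ with $u/2\le T-T'\le7.5u$. Before that, $L$ has been only in the $x$-wing or only inside one corridor.
\item[(b)] $L$ has been only in the $x$-wing and cannot be at $x$ before time $T+8.5u$.
\end{enumerate}
The same holds with the two sides exchanged.
\end{lemma}

\begin{proof}
(a) Crossing a bridge takes at least $8u$ moves, so $L$ has not reached the $Y$-side when $W$ arrives. Paths in a crown are short, so by then $L$ is stuck or has left the $X$-crown. If $L$ is stuck, or has left through $x$ and is thus confined to the $x$-wing, then $W$ takes all $Y$-segments. Otherwise $L$ is at most $7.5u$ steps into a corridor. If it is a bridge, Lemma~\ref{lem:cut}(a) applies. If it is a segment, at least $12.5u$ steps remain. Moreover, if $L$ has touched the station ahead, then $L$ has left it through the $X$-tree, and hence through its gate. So Lemma~\ref{lem:cut}(b) applies.

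(b) Player $W$ crosses a bridge of station $1$ and goes through the $X$-tree from the first gate to the last. This takes at most $8.3u$ moves. By the order of the leaves, the route contains the branch vertex of the tree nearest to $x$, so $L$ is confined. Then $W$ runs along the $X$-segments from station $K$ to station $2$.
\end{proof}

Call a vertex \emph{regular} if it lies on the spine of $B$ at a distance between $1$ and $|Q|$ from $y$. The \emph{nominal time} of a player is the nominal length of the route travelled so far, where a regular start vertex is treated as position $0$. We use it only for players who start on the lobby, on a tail or at a regular vertex. Since $|Q|\le u/20$, nominal time $t$ means a real time within $u/10$ of $tu$. So events with different integer nominal times happen in that order. For players in different wings, with $s$ used, Lemma~\ref{lem:race} gives the following rule.
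\begin{quote}
$(\ast)$\quad If $W$ reaches a hub at nominal time $t$, and $L$ reaches the other hub at a nominal time in $[t-7,t-1]$, or cannot reach it before nominal time $t+9$, then $W$ dominates.
\end{quote}

To \emph{take} an exit means to walk outwards to it, traverse it, and follow the return path to the hub. For track $B$ this includes the lobby from $r$ to $y$. Without detours, taking $E_j$ leads to the hub at nominal time $\tau_j$.

A player who has passed all earlier exits of a track and turns into $E_j$ is \emph{committed}: the hub can be reached only by taking $E_j$. Indeed, the earlier exits are dead ends, and turning outwards on the return path cuts the player off from the hub.

In the \emph{main game}, Alice starts at $s$, Bob starts at a regular vertex, and both make their first move outwards along their spines. The next lemma disposes of all other openings.

\begin{lemma}[Start vertices]\label{lem:start}
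A player who dominates in the main game, for every regular start vertex of Bob, dominates on the board.
\end{lemma}

\begin{proof}
Let $W$ be this player and $v$ the start vertex of $L$. Player $W$ starts at $s$, except that Bob does otherwise in Cases 7 and 8. From $s$ there is a \emph{slow route} to each hub. The slow route to $x$ takes $E_0$ and has nominal length $4$. The slow route to $y$ goes to $r$, along the tail of $B$, backwards through $E_1$, and inwards along the spine. It has nominal length $6$.

\case{1} $v$ lies in a crown, or inside a segment at distance less than $u$ from one of its ends. Player $W$ follows the slow route to the hub on the other side. If $L$ starts in the crown or heads for the near end, Lemma~\ref{lem:race}(a) applies. If $L$ heads for the far end, more than $12u$ steps remain when $W$ arrives, and Lemma~\ref{lem:cut}(b) applies.

\case{2} $v$ lies on a segment, at distance at least $u$ from both ends. Player $W$ runs along the lobby to the hub on the same side, and by then knows the direction of $L$. Within $u/5$ moves of the start, $W$ takes the port that $L$ is approaching. Then $W$ goes on to the neighboring pier, crosses the bridge, and follows the segments of the other side towards the farther end of the field.

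\case{3} $v$ lies inside a bridge. Suppose first that $v$ is within $3u$ of the $Y$-end. Then $W$ follows the slow route to $x$. If $L$ heads for the $Y$-end, Lemma~\ref{lem:race}(a) applies. Otherwise $L$ has at least $0.9u$ steps left when $W$ arrives, and Lemma~\ref{lem:cut}(a) applies.

If $v$ is more than $3u$ from the $Y$-end, $W$ goes to $r$ and by then knows the direction of $L$. If $L$ heads for the $Y$-end, $W$ goes straight to $y$ and uses Lemma~\ref{lem:cut}(a). Otherwise $L$ reaches the $X$-crown by time $5.1u$. Then $W$ completes the slow route to $y$ and uses Lemma~\ref{lem:race}(a).

\case{4} $v$ lies strictly between $x$ and $s$ on the lobby, or inside the tail of $A$. Then $L$ reaches $x$ at nominal time $0$ or never. Player $W$ follows the slow route to $y$, and $(\ast)$ applies.

\case{5} $v\ne s$ is any other vertex of $A$. Then $L$ needs more than $|Q|$ moves to reach $x$. So $W$ runs along the lobby to $x$ and confines $L$.

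\case{6} $v$ lies strictly between $s$ and $y$ on the lobby, or inside the tail of $B$. Player $W$ walks along the spine of $A$. Before $W$ gets to $E_0$, one of three things has happened.
\begin{itemize}
\item $L$ is stuck, or has reached $y$ at nominal time $0$. Then $W$ takes $E_0$.
\item $L$ has passed $E_1$ on the return path. To reach $y$, $L$ must now traverse an exit $E_j$ with $j\ge3$, of nominal length at least $14$. Again $W$ takes $E_0$.
\item $L$ has turned into $E_1$. The two ends of $E_1$ separate $y$ from the outer part of the track, so $L$ reaches $y$ at nominal time $6$ or never. Then $W$ takes $E_2$.
\end{itemize}
Since $\tau_0=4$ and $\tau_2=12$, rule $(\ast)$ applies each time.

\case{7} $v$ is any other vertex of $B$, and if $W$ is Alice then $v$ is not regular. If $W$ is Bob, he starts at $y$. Alice then needs more than $|Q|$ moves to reach $r$, so he can run through the lobby to $x$, which confines her. If $W$ is Alice, then Bob needs more than $|Q|$ moves to reach $r$ or $y$. She runs along the lobby to $y$, which confines him.

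\case{8} Alice starts at $s$ and Bob at a regular vertex. If $W$ is Bob, this is his answer to $v=s$, and he chooses the regular vertex adjacent to $y$. If Alice now moves towards $r$, he takes $y$ and confines her. If she moves towards $x$, he takes $E_1$, and $(\ast)$ applies. Otherwise he enters the main game.

If $W$ is Alice, she moves along her spine. If Bob moves towards $y$, she takes $E_0$, and $(\ast)$ applies. Otherwise we are in the main game.
\end{proof}

\begin{example}[plain boards]\label{ex:plain}
Take a skeleton without detours and with $p_j=j+1$ for all $j$. On every board for it, the owner of the last exit dominates: Alice if $J=6$, and Bob if $J=7$.
\end{example}

\begin{proof}
Let $W$ own $E_J$. In the main game, $L$ must turn into some exit $E_j$ with $j<J$ and is then committed. Player $W$ has not yet reached $E_{j+1}$, and takes it. As $\tau_{j+1}-\tau_j\in\{2,6\}$, rule $(\ast)$ applies. Now use Lemma~\ref{lem:start}.
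\end{proof}

\subsection{Bounded Degree and Grid Graphs}

The score of the loser is governed by $u$. How small $u$ can be depends on the graph class.

\begin{lemma}[Drawing]\label{lem:draw}
There is a constant $c\ge1$ such that, given a skeleton of weight $M$ and an integer $K\ge M^c$, we can construct in time polynomial in $K$ a board of each of the following kinds:
\begin{enumerate}
\item[(a)] planar, with $u=\Theta(M)$;
\item[(b)] planar and bipartite, of maximum degree three, with $u=\Theta(M+\log K)$;
\item[(c)] a grid graph of maximum degree three, with $u=2000K$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a) use stars as trees. For (b) use balanced binary trees, with the hub attached to the root. Subdivide every tree edge once, and put consecutive marked vertices of each cycle at distance $2$. Bridges get length $8u$ and segments length $20u$. The tails get length $8$, and every other skeleton edge gets length $u\nu(e)+2$, so that $|Q|=6$. All requirements hold for an even $u$ of the stated order. The graph is bipartite, because it arises from another graph by replacing every edge by a path of even length.

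For (c) we draw a board with unit $w=1000K$ as a subgraph of the grid, not necessarily induced. Doubling all coordinates then gives an induced subgraph, which is a board with unit $u=2w$.

\emph{The field.} The $X$-cycle of station $i$ is the boundary of the rectangle $[-10i,-10i+3]\times[-1,0]$. Its upper row consists of a port, two piers and a port. Its gate is $(-10i+1,-1)$. The $X$-tree runs along row $-2$, from the last gate's column to column $-1$, with a vertical edge to each gate. Each segment passes through the six columns between two stations, alternately up and down between heights $0$ and $4w$. Its length is $24w+7$. The $Y$-side is the mirror image in the vertical axis. The bridge from a pier $(-a,0)$ rises to height $4w+a$, crosses to column $a$, and descends to $(a,0)$. These bridges are nested, and their lengths are $8w+4a\le8.1w$.

\emph{The skeleton.} A plane graph of maximum degree at most four has an orthogonal grid drawing of polynomial size with the same embedding, and one can be found in polynomial time \cite{Tam}. Apply this to the skeleton, with pendant edges added at $x$ and $y$ in the outer face. Refine the grid by a constant factor and prolong the two pendant edges, disjointly and within the outer face, to the top of a bounding box. Scale the drawing by $\sigma=\lceil10\sqrt{Mw}\rceil$. Place it below the field, reflected if necessary, and connect the pendant paths along row $-3$ to $(-1,-2)$ and $(1,-2)$. They become parts of the two trees.

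Everything drawn below the field has total length $M^{O(1)}\sqrt w$. For a suitable $c$ this is less than $w/100$. In particular, every path in a crown is shorter than $w/20$.

It remains to lengthen the skeleton edges. Each contains a straight piece of length $\sigma$ that was a unit edge before scaling. Beside the middle third of this piece, reserve a rectangle of depth $\sigma/4$. These rectangles are pairwise disjoint and meet nothing else in the drawing. A meander inside one can add any even length up to $\sigma^2/20\ge5Mw$. Add $w\nu(e)$ to each edge $e$, and add $2|Q|$ to each tail. The tails are now longer than the lobby, and the total error is at most $w/100+4|Q|\le w/20$.
\end{proof}

\begin{theorem}\label{thm:extremal}
Among graphs with at most $n$ vertices, the maximum of $\val(G)$ and the maximum of $1/\val(G)$ are both
\begin{enumerate}
\item[(a)] $\Theta(n)$ for planar graphs,
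\item[(b)] $\Theta(n/\log n)$ for planar graphs of maximum degree three,
\item[(c)] $\Theta(\sqrt n)$ for grid graphs.
\end{enumerate}
\end{theorem}

\begin{proof}
The upper bounds follow from Lemma~\ref{lem:diam}. For the lower bounds, apply Lemma~\ref{lem:draw} to the two skeletons of Example~\ref{ex:plain}. Their weights are constant, so the dominating player achieves a score ratio of $\Omega(K)$. By \eqref{eq:size}, the three kinds of boards have $\Theta(K)$, $\Theta(K\log K)$ and $\Theta(K^2)$ vertices.
\end{proof}

\section{Complexity Question}\label{sec:compl}

We reduce from the truth of quantified Boolean formulas, which is PSPACE-complete \cite{SM}. Lemma~\ref{lem:row} turns a formula into a program that only combines neighboring bits. Lemma~\ref{lem:echo} turns the program into a game in which each player has to repeat the other's decisions. Lemma~\ref{lem:sim} implements this game by detours. The start vertices and the gap have already been dealt with.

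\begin{definition}[row program]
A \emph{row program} is a list of instructions acting on an initially empty row of bits. Each instruction names a place in the row and has one of four types.
\begin{itemize}
\item \emph{Choose}: a specified player inserts either $01$ or $10$.
\item \emph{Copy}: a bit $a$ is replaced by $a\,a$.
\item \emph{Or}: two adjacent bits $a\,b$ are replaced by $a\vee b$.
\item \emph{Check}: a bit is deleted, and Bob wins if it is $0$.
\end{itemize}
Alice wins if all checks pass.
\end{definition}

The next proof follows the usual pattern for planar formulas \cite{Lic}: Alice guesses the values of gates and clauses verify them. Wires are crossed by three exclusive-or gates, as in \cite{McC}.

\begin{lemma}\label{lem:row}
Deciding whether Alice wins a row program is PSPACE-hard.
\end{lemma}

\begin{proof}
Represent a truth value $a$ by the block $[a]=a\,\bar a$. We implement three operations on blocks. In each of them Alice passes the checks if and only if the result is correct.

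\emph{Negation.} Alice inserts $\bar c\,c$ into the middle of $[a]$, and both new bits are copied. This gives $a\,\bar c\,\bar c\,c\,c\,\bar a$. We check $a\vee\bar c$ and $c\vee\bar a$. This forces $c=a$ and leaves $[\bar a]$.

\emph{Duplication.} Copy both bits to get $a\,a\,\bar a\,\bar a$, and negate the block in the middle. This leaves $[a][a]$.

\emph{Conjunction.} In $[a][b]$, negate the second block to get $a\,\bar a\,\bar b\,b$. Alice inserts $\bar c\,c$ after the first bit. Duplicate this block and copy the second $\bar c$, which gives
\[
a\ \bar c\ c\ \bar c\ \bar c\ c\ \bar a\ \bar b\ b .
\]
Check $a\vee\bar c$, then $c\vee\bar a\vee\bar b$, and then $\bar c\vee b$. Each time the bits involved are adjacent. This forces $c=a\wedge b$ and leaves $[c]$.

If a binary operation $g$ is available, put $d=g(a,b)$. Using duplication we can transform
\[
[a][b]\ \to\ [a][d][b]\ \to\ [g(a,d)]\,[g(d,b)].
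\]
When $g$ is negated conjunction, one more application of $g$ gives $[a\oplus b]$. When $g$ is $\oplus$, the result is $[b][a]$. So adjacent blocks can be swapped, and any Boolean formula in the blocks can be evaluated with polynomially many instructions.

Given a quantified formula in prenex form, let the players choose the blocks of the variables in the order of quantification, Alice the existential ones and Bob the universal ones. Then evaluate the quantifier-free part and check its value. Alice wins exactly if the formula is true.
\end{proof}

\begin{definition}[echo game]
An \emph{echo game} has rounds $1,\dots,m$, with $m$ even, and two forests $F_A$ and $F_B$ on the set of rounds, one for each player. The forests are \emph{noncrossing}: neither contains edges $ac$ and $bd$ with $a<b<c<d$. Bob is the \emph{leader} in odd rounds and Alice in even rounds. The other player is the \emph{follower}.

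The rounds are played in order. A round is \emph{blocked} for a player if it is adjacent, in that player's forest, to an earlier round that was marked. The leader may \emph{mark} the current round unless it is blocked for the leader. A leader who marks a round that is blocked for the follower wins at once. If this never happens, Alice wins.
\end{definition}

\begin{lemma}\label{lem:echo}
Deciding whether Alice wins an echo game is PSPACE-hard.
\end{lemma}

\begin{proof}
We run through a row program with a cursor between two places of the row. The places to its left form Alice's stack and those to its right form Bob's stack, with both tops at the cursor. Every stack entry is the number of a round. On Alice's stack it stands for the bit $1$ if that round is unmarked, and for $0$ otherwise. On Bob's stack it stands for $1$ if the round is marked, and for $0$ otherwise.

To copy a bit we duplicate the top of Alice's stack. Every other operation creates a new round $i$, as follows.
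\begin{center}
\begin{tabular}{lllll}
operation & leader & entries removed & new edges & $i$ is pushed on\\ \hline
choose & the chooser & none & none & both stacks\\
cursor left & Alice & Alice's top $a$ & $ai\in F_A$ & Bob's stack\\
cursor right & Bob & Bob's top $a$ & $ai\in F_B$ & Alice's stack\\
or & Bob & Bob's top two $a,b$ & $ai,bi\in F_B$ & Alice's stack\\
check & Bob & Alice's top $a$ & $ai\in F_A$ & neither
\end{tabular}
\end{center}
Before each instruction we move the cursor to the required place. We insert isolated rounds so that the leaders alternate properly and $m$ is even. The construction takes polynomial time.

Each round has at most one earlier neighbor in $F_A$ and at most one later neighbor in $F_B$, so both graphs are forests. The entries of a stack never decrease from bottom to top. If $bd$ is an edge and $a<b<c<d$, then some entry $b$ stays on the corresponding stack throughout round $c$. No entry $a$ can be removed from that stack in round $c$. Hence the forests are noncrossing.

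A choose round produces $01$ or $10$, as its leader wishes. When the cursor moves left, the new bit is at most the old one, and Alice can make them equal. When it moves right, or in an or round, the new bit is at least the correct value, and Bob can make them equal. Only a check round can be blocked for the follower. Bob can always mark it, and this wins exactly if the checked bit is $0$.

So Alice can keep every bit at least as large as in the run of the program with the same choices, and Bob can keep every bit at most as large. A winning strategy for either player in the program therefore gives one in the echo game.
\end{proof}

As is customary in reductions to geography games, a decision will be remembered by using up a path that is needed later. Here each player obstructs only his or her own track.

\begin{lemma}\label{lem:sim}
From an echo game we can construct, in polynomial time, a skeleton of polynomial weight such that the winner of the echo game dominates on every board for this skeleton.
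\end{lemma}

\begin{proof}
Put $q_i=44i-36$ and $H_i=22i-2$. Round $i$ gets the eleven exits
\[
E_{11i-4+k}\quad\text{at position } q_i+14+k,\qquad k=0,\dots,10.
\]
Their nominal lengths are $H_i+5k\ge20$. Those with even $k$ belong to the leader of the round. The last exit of all has the even index $J=11m+6$ and belongs to Alice.

Round $i$ also gets one detour in each track. The leader's joins positions $q_i$ and $q_i+12$. The follower's joins positions $q_i+1$ and $q_i+13$. A detour consists of an edge of nominal length $10$, a middle path of nominal length $0$, and another edge of nominal length $10$. Using it thus costs $8$ more than staying on the spine.

For each edge $ij$ of a player's forest, the middle paths of that player's detours $i$ and $j$ share one edge. The shared edges are pairwise vertex-disjoint, and the detours are otherwise disjoint. To see that this can be done in the plane, draw the detours as bumps on the side of the spine opposite the exits. Draw the edges of the noncrossing forest as disjoint arcs between the bumps. Along each arc, pull one bump towards the other until they run together for one edge. All degrees are at most three. The union of the detours of a track is a forest whose leaves are their ends on the spine.

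Let $W$ be the winner of the echo game. By Lemma~\ref{lem:start} it suffices to consider the main game. Player $W$ follows a winning strategy of the echo game and maintains this invariant until $(\ast)$ applies:
\begin{quote}
Both players reach position $q_i$ by walking outwards and using exactly the detours of the marked rounds before $i$.
\end{quote}
They then arrive there at the same nominal time $\theta$. A player's detour $i$ is free beyond its first vertex if and only if round $i$ is not blocked for that player.

\smallskip\noindent\emph{Answering an exit.} Suppose that $L$ turns into $E_j$, with $j<J$, having chosen the same detours as $W$. Then $L$ is committed, and $W$ is still before $E_{j+1}$ and before the detour of the next round. Player $W$ takes $E_{j+1}$ without any further detour and arrives $2$ or $6$ nominal units after $L$ would. So $(\ast)$ applies. In particular, we may assume that the invariant holds for $i=1$.

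\smallskip\noindent\emph{Going astray.} Say that $L$ \emph{goes astray} if $L$ enters detour $i$ but gets stuck in it or leaves it before its end. This is certain if $L$ enters it while the round is blocked for $L$. In any case it is visible by nominal time $\theta+11$, before $W$ gets to an exit of round $i$.

We claim that $L$ then cannot reach the hub before nominal time $\theta+40+H_i$. The detours form a forest, and the ends of all earlier detours are used. So $L$ can next meet the spine only at an end of a later detour, at nominal time at least $\theta+20$. After that $L$ has to traverse an exit of round $i$ or of a later round. Consider the first such exit. If it belongs to a later round, its nominal length is at least $H_i+22$. If it belongs to round $i$, its nominal length is at least $H_i$, and getting to it costs at least $20$. Indeed, the distance along the spine is at least $q_{i+1}-(q_i+24)=20$, and every passage through the detours costs $20$ as well. This proves the claim.

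By taking his or her own first exit of round $i$, player $W$ arrives no later than nominal time $\theta+8+15+(H_i+5)=\theta+28+H_i$. So $W$ dominates by $(\ast)$ whenever $L$ goes astray.

\smallskip
We can now describe round $i$.

\case{1} $W$ is the follower. Player $L$ enters or passes detour $i$ at nominal time $\theta$, and $W$ does not have to decide until $\theta+1$. If $L$ enters although the round is blocked for $L$, then $W$ stays on the spine and $L$ goes astray. Otherwise the decision of $L$ is a legal move in the echo game, where entering means marking. As $W$ follows a winning strategy, a round marked by $L$ is not blocked for $W$. So $W$ can do the same as $L$.

\case{2} $W$ is the leader. Player $W$ uses the detour exactly if the winning strategy marks the round. Suppose that $L$ makes the opposite decision and does not go astray. Then $W$ takes the first exit of the round. Put $t=\theta+14+H_i$. Without the detour, $L$ would arrive at nominal time $t+6$ through $L$'s first exit of the round, and at $t+18$ or later through any other. Passing all of them leads to an arrival no earlier than $\theta+44+H_i=t+30$.

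If only $W$ has used the detour, $W$ arrives at $t+8$, and $L$ arrives at $t+6$, at $t+18$ or later, or never. If only $L$ has used it, $W$ arrives at $t$, and $L$ cannot arrive before $t+14$. In both situations $(\ast)$ applies.

\smallskip
Hence $W$ dominates unless both players make the same decision and carry it out. If $L$ then turns into an exit of this round, $W$ answers it as above. Otherwise the invariant holds for the next round.

It remains to look at the end of the game. If $W$ wins the echo game by marking a round that is blocked for $L$, then $L$ cannot carry out the same decision, so $W$ dominates. If instead both players get through the decisions of all $m$ rounds, then $W$ is Alice. Bob's spine ends at $E_{J-1}$, so he has to turn into an exit, and she answers it. In particular, the exit $E_J$ never needs an answer.
\end{proof}

\begin{theorem}\label{thm:main}
Fix $0<\eps<1/2$. Consider Tron without prescribed start vertices on a connected undirected graph with $n$ vertices. Suppose we are promised that one player has a strategy that takes at least $n/10$ vertices and leaves the opponent at most $f(n)<n/10$. Deciding whether this player is Alice is PSPACE-complete
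\begin{enumerate}
\item[(a)] for planar bipartite graphs of maximum degree three, with $f(n)=n^{\eps}$;
\item[(b)] for grid graphs of maximum degree three, with $f(n)=n^{1/2+\eps}$.
\end{enumerate}
\end{theorem}

\begin{proof}
A game has at most $n$ moves, so a depth-first evaluation of the game tree needs polynomial space.

For hardness, Lemmas~\ref{lem:row}, \ref{lem:echo} and \ref{lem:sim} turn a quantified formula into a skeleton of polynomial weight $M$. On its boards Alice dominates if the formula is true, and Bob dominates if it is false. Put $K=M^{C}$, where $C\ge c$ is a sufficiently large integer depending only on $\eps$. Apply Lemma~\ref{lem:draw}(b) for part (a), and Lemma~\ref{lem:draw}(c) for part (b). This takes polynomial time.

The dominating player gets at least $n/10$ vertices, and the opponent at most $(M+100)u$. In part (a) the latter number is $O(M(M+\log K))$, which is at most $K^{\eps}\le n^{\eps}$. In part (b) we have $n\ge K^2$ by \eqref{eq:size}, and the number is $O(MK)$, which is at most $K^{1+2\eps}\le n^{1/2+\eps}$. For large $C$ we also have $f(n)<n/10$.
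\end{proof}

To approximate $\val(G)$ within a factor $\rho$ means to output a number between $\val(G)/\rho$ and $\rho\val(G)$.

\begin{corollary}
On both classes of Theorem~\ref{thm:main}, deciding whether Alice wins Tron without prescribed start vertices is PSPACE-complete, however ties are resolved. For every fixed $0<\eps<1/2$, it is PSPACE-hard to approximate $\val(G)$ within a factor $n^{1-\eps}$ on the first class, and within a factor $n^{1/2-\eps}$ on the second.
\end{corollary}

\begin{proof}
On the graphs of Theorem~\ref{thm:main}, one player wins strictly. Use the theorem with $\eps/2$ in place of $\eps$. Then either $\val(G)\le10f(n)/n$ or $\val(G)\ge n/(10f(n))$. For large $n$, an approximation within the stated factor is below $1$ in the first case and above $1$ in the second.
\end{proof}

By Lemma~\ref{lem:diam}, the constant answer $1$ is within a factor $O(n/\log n)$ on the first class and $O(\sqrt n)$ on the second. So the exponents $1$ and $1/2$ are best possible.

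\end{document}
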